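# Sharp Long-Run Welfare Limits and a Price-Curve Rule for Large Stationary Energy Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to leading order, the optimal long-run welfare loss of a large energy community that schedules deadline-constrained EV charging and price-elastic loads under Net Energy Metering. Households may differ. They are assumed independent, stationary, bounded and uniformly mixing, with strictly concave utilities and nonvanishing charging slack and variability. No light-traffic condition is imposed. We show that the optimal loss solves one scalar integral equation, and that the loss of a clairvoyant scheduler is an explicit integral. For $N$ households, both formulas hold uniformly over utilities, up to a factor $1+O(N^{-1/10})$ and a stretched-exponentially small additive term. For identical households with smooth, curved utilities and mean net supply inside the elastic range, the optimal loss per household has order $N^{-2}$ and is asymptotically six times the clairvoyant loss. Given the statistics, truthful reports and separately metered chargers, an explicit budget-balanced pricing rule attains the optimal loss to the same accuracy.

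## I. Introduction

We study $N$ households that share one Net Energy Metering (NEM) account. The community buys at $\pi^+$ and sells at a lower rate $\pi^-$. Each household has renewable generation, an electric vehicle (EV) that must be charged by a deadline, and a price-elastic thermostatically controlled load (TCL).

Jeon, Tong and Zhao [1] showed that the optimal centralized policy has three zones and gave the decisions in the two outer ones. In the middle, net-zero zone, the decision comes from a Bellman equation whose dimension grows with $N$. Their Threshold Pricing Rule (TPR) is asymptotically optimal in light traffic, where generation is so plentiful that this zone is rarely visited.

That leaves open the communities whose generation roughly matches their demand. What is the best welfare they can achieve? Can a simple rule achieve it? How much more would perfect forecasts give? We answer these questions for large stationary communities of independent households.

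### A. Related works

The closest works are [1] and its predecessor [2]. Both prove that TPR has vanishing loss per household in light traffic, and [1] leaves the loss in the net-zero zone as an open direction. Without deferrable demand, the clearing price of Alahmed and Tong [3] is optimal, and we use it for the TCLs. Lagrangian decomposition [4] separates coupled dynamic programs through dual prices. We show that charging each EV independently of the others can lose a factor of order $N$ more than the optimum.

Representing flexible loads as a battery is an established idea [5], [6]. Madjidian, Roozbehani and Dahleh [6] found a trade-off between the volume and the rates of the batteries that identical deferrable loads can emulate. We need the small-rate end of this trade-off, for random and heterogeneous sessions. Srivastava and Koksal [7] obtained nearly inverse-square utility losses for large physical batteries.

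The Brownian counterparts of our two formulas are known. The equation in (9) and the untruncated curve in (14) have the form found by Ata, Harrison and Shepp [8] for drift control of a reflected Brownian motion. Lifshits and Setterqvist [9] compared causal pursuit of a Wiener process with the clairvoyant taut string. Lifshits and Podchishchailov [10] found the law of the string's slope, and we borrow their use of hinge functions. The ratio six for Brownian motion follows from [9] and [10] together. Our contribution is to prove that these formulas govern the $N$-household problem with deadlines and rate limits, to identify their parameters, and to attain the causal one by a pricing rule.

### B. Summary of results and contributions

All results concern long-run averages under Assumptions A1–A3 below.

First, Theorem 1 gives matching upper and lower bounds on the optimal causal and clairvoyant losses at every traffic level. To leading order, the generation and charging statistics enter through only three numbers: the mean net supply $\theta$, its long-run variance $\sigma^2$, and the mean charging slack $b$. No smoothness of the utilities is required.

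Second, Corollary 1 evaluates the losses for identical households. The simulations in [1] suggest exponential convergence to the clairvoyant benchmark. For smooth, curved utilities and $\theta$ in the elastic range, we show that no causal policy converges faster than $N^{-2}$, and we find the constant.

Third, we construct the Price-Curve Rule (PCR), which attains the optimal loss to the accuracy of Theorem 1. It balances the budget in every interval, and following it is each household's best response on every sample path. It is individually rational under the conditions of Proposition 3. Unlike TPR, it needs the statistics of the community, the aggregate demand curve, and a separate reading of each charger.

Proofs are in the appendix.

## II. Problem Formulation

We use a stationary version of the model of [1]. A household quantity written without its index $i$ denotes the **average** over households. For a horizon $T$, write $\langle Z\rangle:=T^{-1}\sum_{t=1}^T\mathbb E Z_t$. The symbol $o_T$ denotes a term that vanishes as $T\to\infty$ for a fixed community. Money is measured so that $\pi^+-\pi^-=1$, and $\pi$ without a superscript is the circle constant.

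### A. Household demand and energy resources

*1) Deferrable EV demand.* A charger serves one session at a time. A session asks for energy $D\le J\bar c$ over $J\le\bar T$ consecutive intervals, with charges $c_{i,t}\in[0,\bar c]$ totaling at most $D$. The pair $(D,J)$ is revealed in its first interval. A shortfall $d$ costs $q(d)\ge\pi^+d$, with $q(0)=0$. Sessions that straddle either end of the horizon must be completable there.

*2) TCL demand.* Consumption $p_{i,t}\ge0$ yields utility $U_i(p_{i,t})$. For $\psi\in[\pi^-,\pi^+]$, let $V_i(\psi)$ be the maximum of $U_i(p)-\psi p$ and $p_i(\psi)$ the maximizer. Put $p^\pm:=p(\pi^\pm)$. We call $[p^+,p^-]$ the *elastic range*.

*3) Renewable generation.* The exogenous state $\omega_{i,t}$ is observed at the start of interval $t$. It determines the generation $r_{i,t}\in[0,\bar r]$ and the demand, length and age of the current session, if any.

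### B. Net consumption and payments

Let $y_{i,t}:=r_{i,t}-c_{i,t}$ be the energy left after charging. The community pays $P(p_t-y_t)$ per household, where
$$P(z):=\max\{\pi^+z,\pi^-z\}.\tag{1}$$
The surplus per household $W_t$ is the average utility, less this payment and the average penalty. Define
$$G(y):=\min_{\psi\in[\pi^-,\pi^+]}\{V(\psi)+\psi y\},\tag{2}$$
and call a minimizer a *clearing price* for $y$. Since $V'=-p$ under A2 below, the first-order condition at a clearing price gives
$$P(p(\psi)-y)=\psi\,(p(\psi)-y).\tag{3}$$
Also $P(z)\ge\psi z$ for all $z$. Hence $W_t\le G(y_t)$, with equality if no penalty is paid and the TCLs respond to a clearing price for $y_t$.

### C. Charging slack and welfare loss

It suffices to consider schedules that complete every session (Appendix A). After $j$ intervals, such a schedule has delivered between $\max\{0,D-(J-j)\bar c\}$ and $\min\{D,j\bar c\}$. We call the two extreme schedules *lazy* and *eager*.

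Let $\ell_{i,t}$ be the lazy charge in interval $t$. The *lead* $x_{i,t}$ of a schedule is its cumulative delivery in the current session at the end of interval $t$, minus that of the lazy schedule. Let $h_{i,t}$ be the lead of the eager schedule, and $e_{i,t}$ that of charging at the constant rate $D/J$. Leads vanish in idle intervals and at deadlines. Thus
$$c_{i,t}=\ell_{i,t}+x_{i,t}-x_{i,t-1},\qquad 0\le x_{i,t}\le h_{i,t}.\tag{4}$$

Set $\theta_i:=\mathbb E[r_{i,t}-\ell_{i,t}]$ and $b_i:=\mathbb Eh_{i,t}$. When demands are multiples of $\bar c$, the slack $b_i$ equals the session rate times $\mathbb E[D(J-D/\bar c)]$, the mean of energy times laxity.

A perfectly steady net supply would give surplus $G(\theta)$. The *loss* of a policy is
$$L:=G(\theta)-\langle W\rangle.\tag{5}$$
Let $L^*$ be its infimum over causal centralized policies. Let $L^\circ$ be its infimum over clairvoyant policies, which see the whole future, like the Oracle of [1].

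### D. Model assumptions

**A1.** The processes $(\omega_{i,t})_{t\ge0}$ are independent stationary Markov chains on arbitrary state spaces. From every state, the $k$-step law is within $C_0e^{-c_0k}$ of the stationary law in total variation.

This includes Bernoulli arrivals at a rate below one, combined with independent, bounded, i.i.d. generation. It permits the standard martingale decomposition [11]:
$$g_{i,t}:=\sum_{k\ge1}\mathbb E[r_{i,t+k}-\ell_{i,t+k}-\theta_i\mid\omega_{i,t}],\qquad \xi_{i,t}:=r_{i,t}-\ell_{i,t}-\theta_i+g_{i,t}-g_{i,t-1}.\tag{6}$$
Here $g_{i,t}$ is bounded and centered, and $\xi_{i,t}$ is a bounded martingale difference. The number $\sigma_i^2:=\mathbb E\xi_{i,t}^2$ is the long-run variance of the household's net supply. Put $\sigma^2:=N^{-1}\sum_i\sigma_i^2$.

**A2.** Each $U_i$ is continuous and strictly concave, and $p_i(\pi^-)$ exists. Then $p_i$ is continuous and nonincreasing. Kinks in $U_i$ are allowed, so inelastic demand is included.

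**A3.** $b\ge b_0>0$ and $\sigma\ge\sigma_0>0$.

Unless stated otherwise, the positive constants $c,C,N_0$ depend only on $\bar r,\bar c,\bar T,C_0,c_0,b_0,\sigma_0$ and $\pi^\pm$. They do not depend on the utilities.

## III. Optimal Centralized Scheduling

### A. Optimal welfare loss

The size of the community enters the leading term through
$$K:=2bN/\sigma^2.\tag{7}$$
Fix a clearing price $\lambda$ for $\theta$. Write other prices as $\lambda-\phi$, with discount $\phi\in Q=[\phi_0,\phi_1]:=[\lambda-\pi^+,\lambda-\pi^-]$. The deadweight loss of a discount is
$$\Lambda(\phi):=V(\lambda-\phi)+(\lambda-\phi)\theta-G(\theta).\tag{8}$$
This function is convex, with $\Lambda\ge\Lambda(0)=0$ and $\Lambda'(\phi)=p(\lambda-\phi)-\theta$.

For $k>0$, let $\eta(k)$ be the unique positive solution of
$$\int_Q\frac{d\phi}{\eta(k)+\Lambda(\phi)}=k,\tag{9}$$
and define
$$\eta^\circ(k):=\int_{\pi^-}^{\pi^+}\frac{|p(\psi)-\theta|}{e^{k|p(\psi)-\theta|}-1}\,d\psi,\tag{10}$$
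where the integrand is $1/k$ if $p(\psi)=\theta$. Throughout, $\delta:=\exp(-N^{1/10})$.

**Theorem 1 (Optimal causal and clairvoyant losses).** *Under A1–A3, for all $N\ge N_0$,*
$$|L^*-\eta(K)|\le CN^{-1/10}\eta(K)+\delta+o_T,\tag{11}$$
$$|L^\circ-\eta^\circ(K)|\le CN^{-1/10}\eta^\circ(K)+\delta+o_T.\tag{12}$$

The fleet can hold about $bN$ units of energy ahead of its deadlines, while supply fluctuates by only about $\sqrt N$ per interval. The stored energy therefore moves slowly compared with the turnover of vehicles, and the fleet performs like one lossless battery of capacity $bN$. Other things equal, doubling the charging slack is worth as much per household as doubling the membership.

### B. The value of forecasts and of coordination

Call $U$ *regular* if $\theta>0$, $U$ is twice differentiable near $\theta$, and $\kappa:=-U''(\theta)>0$. In this subsection, constants may depend on the household's law and utility.

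**Corollary 1 (Loss by regime).** *Let the households be identical, with a fixed law and utility satisfying A1–A3. As $T\to\infty$ and then $N\to\infty$, the losses are asymptotically equivalent to the following.*

| Regime | $L^*$ | $L^\circ$ | Ratio |
|---|---|---|---|
| (i) $p^+<\theta<p^-$, $U$ regular | $\dfrac{\pi^2\kappa\sigma^4}{2b^2N^2}$ | $\dfrac{\pi^2\kappa\sigma^4}{12b^2N^2}$ | 6 |
| (ii) $\theta\in\{p^+,p^-\}$, $U$ regular | $\dfrac{\pi^2\kappa\sigma^4}{8b^2N^2}$ | $\dfrac{\pi^2\kappa\sigma^4}{24b^2N^2}$ | 3 |
| (iii) $p^+=\theta=p^-$ | $\dfrac{(\pi^+-\pi^-)\sigma^2}{2bN}$ | $\dfrac{(\pi^+-\pi^-)\sigma^2}{2bN}$ | 1 |

*If $\theta\notin[p^+,p^-]$, both losses are at most $Ce^{-cN}+o_T$.*

The light-traffic condition of [1] implies $\theta>p^-$, so it falls in the last and elementary case. In regime (i), the best causal policy trails the Oracle by asymptotically $5\pi^2\kappa\sigma^4/(12b^2N^2)$ per household.

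**Proposition 1 (Uncoordinated charging).** *In regime (i), suppose each household's charging depends only on its own exogenous process and independent private randomization. Then $L\ge c/N-o_T$ for every $N\ge1$, however the TCLs are scheduled.*

This applies, for example, to charging policies optimized separately against deterministic prices. Their loss exceeds the optimum by a factor of order at least $N$.

## IV. Price-Curve Rule and Properties

We assume that the coordinator knows the laws in A1 and the average demand curve $p(\cdot)$. It observes the exogenous states, or receives truthful reports of them, and it meters each charger.

### A. Price-Curve Rule (PCR)

Let $C_1$ be a sufficiently large constant, and set
$$\begin{gathered}\varepsilon:=N^{-1/5},\qquad u:=N^{-7/10},\qquad \rho:=28\bar T^2\varepsilon/b,\qquad B:=(1-\rho)b,\\ a:=\frac{\sigma^2+C_1\varepsilon}{2N},\qquad \hat\eta:=\max\{\eta(B/a-6\varepsilon N),\,\delta^2\}.\end{gathered}\tag{13}$$
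Let $\Lambda_u(\phi):=\int_0^\phi\operatorname{clip}(\Lambda',-u,u)$, where clip denotes projection onto the stated interval. The *price curve* $\phi(s)$ solves
$$a\,\phi'(s)=\hat\eta+\Lambda_u(\phi(s)),\qquad\phi(0)=\phi_0,\tag{14}$$
up to the point $R$ at which $\phi(R)=\phi_1$. The appendix shows that $R\le B$. The shadow price $\lambda-\phi(s)$ falls from $\pi^+$ at an empty battery to $\pi^-$ at a full one. Where $\Lambda_u$ is quadratic, the curve is a tangent function.

**Definition 1 (Price-Curve Rule).** Starting from $s_0=0$, the coordinator takes three steps in each interval.

1. *Update the battery level:*
$$w_t:=\Lambda_u'(\phi(s_{t-1})),\qquad s_t:=\operatorname{clip}(s_{t-1}+\xi_t-w_t,\,0,\,R).\tag{15}$$

2. *Plan the charging.* If the current session of household $i$ began in interval $t(i)$, its planned lead is
$$x_{i,t}:=\Big(\frac{s_{t(i)}}{b}+\frac{\rho\gamma_t}{2\bar T}\Big)h_{i,t}+\rho e_{i,t}.\tag{16}$$
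The common number $\gamma_t\in[-1,1]$ brings $x_t+g_t$ as close as possible to $s_t+\rho\,\mathbb Ee_t$. Equation (4) gives the planned charge $\hat c_{i,t}$. Sessions begun before interval 1 are planned at the least charge that keeps them completable.

3. *Post a clearing price* $\psi_t$ for $r_t-\hat c_t$. Household $i$ pays
$$\psi_t\,(p_{i,t}+\hat c_{i,t}-r_{i,t})+P(c_{i,t}-\hat c_{i,t}).\tag{17}$$

The coordinator broadcasts only $(s_t,\gamma_t,\psi_t)$, from which each household computes its own plan. Once the curve and the functions in (6) are available, an interval requires $O(N)$ evaluations and one scalar root search.

### B. Optimal household response to PCR

**Proposition 2 (Household response and revenue adequacy).** *Assume A1–A3 and $N\ge N_0$. On every sample path, whatever the others consume, $p_i(\psi_t)$ is household $i$'s unique best TCL decision in each interval. The plan $\hat c_i$ is its unique best charging schedule over each session. When all households respond this way, their payments sum to the utility's bill in every interval.*

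A household that follows its plan thus pays one uniform linear price on its net consumption. No price-taking assumption is needed.

### C. Properties of PCR

**Theorem 2 (Sharp asymptotic optimality).** *Under A1–A3 and for $N\ge N_0$, the loss $L^{\rm PCR}$ under the responses of Proposition 2 satisfies (11) in place of $L^*$.*

In regimes (i)–(iii), therefore, $L^{\rm PCR}/L^*\to1$.

Let $G_i$ be (2) with $V_i$ in place of $V$. Let $S_i^{\rm NEM}$ be the upper limit, as $T\to\infty$, of household $i$'s optimal stand-alone surplus per interval. By concavity, its stand-alone loss $\Gamma_i:=G_i(\theta_i)-S_i^{\rm NEM}$ is nonnegative. It does not depend on the community.

**Proposition 3 (Long-run individual rationality).** *Assume A1–A3 and $N\ge N_0$.*

*(a) Suppose $p(\psi)-p(\psi')\ge m(\psi'-\psi)$ for some $m>0$ and all $\pi^-\le\psi<\psi'\le\pi^+$. Then household $i$'s surplus per interval under PCR is at least*
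$$S_i^{\rm NEM}+\Gamma_i-\frac{C}{m\sqrt N}-o_T.$$
*In particular, PCR is individually rational for every member with $\Gamma_i\ge C/(m\sqrt N)$.*

*(b) In regime (i), every member strictly gains from PCR in the long run, for all sufficiently large $N$.*

## V. Conclusions

Under A1–A3, the long-run loss of the $N$-household dynamic program reduces, to the accuracy of Theorem 1, to a scalar equation. A rule with a scalar feedback state attains it, and a second formula gives the value of perfect forecasts.

The results are asymptotic, and the constants in the proofs are too large to certify small communities. Daily cycles and weather shared across households lie outside A1. It also remains open whether the same loss is attainable with unknown statistics or strategic reports.

## Appendix: Proofs

### A. Preliminaries and notation

*Completion.* Consider the first interval at which a schedule would make a session impossible to complete. Raise that charge just enough to keep it completable, and charge $\bar c$ thereafter. This lowers no charge, and it adds total energy equal to the original shortfall $d$. The bill rises by at most $\pi^+d\le q(d)$. The change is causal and uses only that household's data. We may therefore assume that all sessions are completed.

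*Reduction to a convex cost.* Define
$$\Phi(v):=\max_{\phi\in Q}\{\phi v-\Lambda(\phi)\}.\tag{18}$$
This function is convex, nonnegative and 1-Lipschitz, with $\Phi(0)=0$. By (2) and (8), $G(\theta+v)=G(\theta)+\lambda v-\Phi(v)$. By (4), $|\langle y_i-\theta_i\rangle|\le C/T$ under any schedule. Hence, for a given charging schedule, the least loss over TCL decisions is
$$\langle\Phi(y-\theta)\rangle+O(1/T),\tag{19}$$
and clearing prices attain it. By (4) and (6),
$$y_t-\theta=\xi_t+(x_{t-1}+g_{t-1})-(x_t+g_t).\tag{20}$$

A *battery path of capacity $B$* is a random sequence $(s_t)$ in a fixed interval of length $B$. Its *release* is $v_t:=\xi_t+s_{t-1}-s_t$. Let $\mathcal F_t$ contain the exogenous history through $t$ and any independent randomization. A path is *causal* if it is adapted to $(\mathcal F_t)$.

*Concentration.* Given $\mathcal F_{t-1}$, the $\xi_{i,t}$ are independent, bounded and centered. Hoeffding's inequality gives
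$$\mathbb P(|\xi_t|>x\mid\mathcal F_{t-1})\le2e^{-cNx^2}.$$
Call $t$ *typical* if each of
$$|g_t|,\quad|h_t-b|,\quad|e_t-\mathbb Ee_t|,\quad\big|N\,\mathbb E[\xi_{t+1}^2\mid\mathcal F_t]-\sigma^2\big|$$
is at most $\varepsilon$. Each is the deviation of an average of independent bounded variables from its mean. Since $N\varepsilon^2=N^{3/5}$, the events that $t$ is atypical and that $|\xi_t|>\varepsilon$ each have probability at most $\delta^2$ for $N\ge N_0$.

Let $0\le A\le4Nu/\sigma^2$, and let $w$ be $\mathcal F_{t-1}$-measurable with $|w|\le u$. Then $A/\sqrt N\le C\varepsilon$, $\sqrt N|w|\le\varepsilon$, and $\sqrt N\xi_t$ has Gaussian tails. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. Using $|e^x-1|\le|x|e^{|x|}$, we obtain, when $t-1$ is typical,
$$\begin{aligned}\mathbb E_{t-1}\big[(\xi_t-w)^2e^{A|\xi_t-w|}\big]&\le(\sigma^2+C\varepsilon)/N,\\ \mathbb E_{t-1}\big[\xi_t^2e^{-A|\xi_t|}\mathbf 1(|\xi_t|\le\varepsilon)\big]&\ge(\sigma^2-C\varepsilon)/N,\\ \mathbb E_{t-1}\big[e^{A|\xi_t|}\big]&\le1+C\varepsilon.\end{aligned}\tag{21}$$
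When $t-1$ is atypical, the first expectation is still at most $C/N$ and the third bound still holds.

### B. The fleet tracks a slowly moving battery

**Lemma 1.** *For any path in $[0,(1-\rho)b]$, the plan (16) is feasible and completes every session. It is causal if the path is. Moreover,*
$$x_t+g_t=s_t+\rho\,\mathbb Ee_t\tag{22}$$
*whenever $t>\bar T$ is typical and $|s_k-s_{k-1}|\le2\varepsilon$ for $t-\bar T<k\le t$.*

*Proof.* Fix a session and put $\beta:=s_{t(i)}/((1-\rho)b)\in[0,1]$. Then
$$\hat c_{i,t}=(1-\rho)\big[\ell_{i,t}+\beta(h_{i,t}-h_{i,t-1})\big]+\rho\Big[\frac DJ+\frac{\gamma_th_{i,t}-\gamma_{t-1}h_{i,t-1}}{2\bar T}\Big].$$
The first bracket is a convex combination of the lazy and eager charges. The second lies in $[0,\bar c]$, because $h_{i,\cdot}\le\min\{D,J\bar c-D\}$ throughout the session and $J\le\bar T$. The lead vanishes at the deadline, so exactly $D$ is delivered. Causality is immediate.

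Equation (22) is equivalent to
$$\gamma_t\frac{\rho h_t}{2\bar T}=s_t\Big(1-\frac{h_t}b\Big)+\frac1{Nb}\sum_i(s_t-s_{t(i)})h_{i,t}-\rho(e_t-\mathbb Ee_t)-g_t.$$
Under the hypotheses, $b/2\le h_t\le2b$, and the right side is at most $(3+4\bar T)\varepsilon$ in absolute value. The coefficient of $\gamma_t$ is at least $\rho b/(4\bar T)=7\bar T\varepsilon$. So a solution exists in $[-1,1]$. ∎

### C. Causal control of the battery

The next lemma holds for any interval $Q\ni0$ of length one and any convex $C^1$ function $\Lambda\ge\Lambda(0)=0$ on $Q$. The quantities $\eta$ and $\Phi$ are defined by (9) and (18). Its constants do not depend on $(Q,\Lambda)$. Note that $\sqrt\varepsilon=N^{-1/10}$.

**Lemma 2.** *(a) Every causal path of capacity $b+2\varepsilon$ satisfies*
$$\langle\Phi(v)\rangle\ge(1-C\sqrt\varepsilon)\eta(K)-C\delta^2-C/T.$$
*(b) The path (15) stays in $[0,(1-\rho)b]$, has $|s_t-s_{t-1}|\le|\xi_t|+u$, and satisfies*
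$$\langle\Phi(v)\rangle\le(1+C\sqrt\varepsilon)\eta(K)+C\delta^2+C/T.$$

*Proof.*

*Step 1: sensitivity of $\eta$.* We show that if $k=(1+O(\varepsilon))K$, then
$$|\eta(k)-\eta(K)|\le C\sqrt\varepsilon\,\eta(K)+\delta^2.\tag{23}$$
Let $M(x)\le1$ be the length of $\{\Lambda\le x\}$. Convexity of $\Lambda$ makes $M$ concave on $[0,\infty)$, so $M(x)\le M(\eta)x/\eta$ for $x\ge\eta$. For $k\ge2$, put $\eta=\eta(k)\le1/k$ and $Y:=1+\ln(1/\eta)$. Splitting the integral at $\eta$ and $1$,
$$k=\int_0^\infty\frac{M(x)\,dx}{(\eta+x)^2}\le\frac{M(\eta)}\eta Y+1.$$
Therefore
$$\frac{dk}{dY}=\int_Q\frac{\eta\,d\phi}{(\eta+\Lambda)^2}\ge\frac{M(\eta)}{4\eta}\ge\frac k{8Y}.$$
It follows that $Y(k_2)\le(k_2/k_1)^8Y(k_1)$ for $2\le k_1\le k_2$.

Let $k_1\le k_2$ be $k$ and $K$ in increasing order. If $\eta(k_1)<\delta^2$, then (23) is immediate. Otherwise $Y(k_1)\le3N^{1/10}$, so $\ln(\eta(k_1)/\eta(k_2))\le C\varepsilon N^{1/10}=C\sqrt\varepsilon$. This proves (23).

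*Step 2: a test function.* Consider the curve (14) for any $a\in[\sigma^2/(4N),\sigma^2/N]$ and $\hat\eta\in[\delta^2,u]$. Put $A:=u/a$. On $[0,R]$,
$$0<\phi'\le2A,\qquad|(\ln\phi')'|=|\Lambda_u'(\phi)|/a\le A.\tag{24}$$
Extend $\phi$ by constants outside $[0,R]$, and let $f$ be an antiderivative. Then $f$ is convex and 1-Lipschitz. For $s\in[0,R]$, Taylor's formula gives
$$\tfrac12\phi'(s)x^2e^{-A|x|}\le f(s+x)-f(s)-\phi(s)x\le\tfrac12\phi'(s)x^2e^{A|x|}.\tag{25}$$
The upper bound holds for all $x$, and the lower bound when $s+x\in[0,R]$. At the endpoints, derivatives are taken from inside the interval.

Let $Q_u:=\{0\}\cup\{\phi\in Q:|\Lambda'(\phi)|\le u\}$. This is an interval on which $\Lambda_u=\Lambda$. Outside it, $\Lambda\ge\Lambda_u\ge u\operatorname{dist}(\cdot,Q_u)$. Hence
$$\int_{Q\setminus Q_u}\frac{d\phi}{\hat\eta+\Lambda}\le\int_{Q\setminus Q_u}\frac{d\phi}{\hat\eta+\Lambda_u}\le\frac2u\ln\Big(1+\frac u{\delta^2}\Big)\le6\varepsilon N.\tag{26}$$

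*Step 3: upper bound.* Use the parameters (13), and put $k:=B/a-6\varepsilon N=(1+O(\varepsilon))K$. Since $\eta(k)\le1/k\le C/N$, Step 2 applies. By (9) and (26),
$$R=a\int_Q\frac{d\phi}{\hat\eta+\Lambda_u}\le a(k+6\varepsilon N)=B.$$
The bound on increments follows from (15).

Write $s=s_{t-1}$ and $x=\xi_t-w_t$. Let $d:=s+x-s_t$ be the amount clipped, so that $v_t=w_t+d$. If $d>0$ then $s_t=R$, and if $d<0$ then $s_t=0$. Thus
$$\Phi(v_t)\le\Phi(w_t)+\max\{\phi_0d,\phi_1d\}=\Phi(w_t)+f(s+x)-f(s_t).$$
The function $\Lambda_u\le\Lambda$ is convex, with slope $w_t$ at $\phi(s)$. So $\Phi(w_t)\le\phi(s)w_t-\Lambda_u(\phi(s))$. With (25), this yields
$$\Phi(v_t)+f(s_t)-f(s)\le\phi(s)\xi_t-\Lambda_u(\phi(s))+\tfrac12\phi'(s)x^2e^{A|x|}.$$

Take $C_1$ at least as large as the constant in (21). If $t-1$ is typical, the conditional mean of the right side is at most $a\phi'(s)-\Lambda_u(\phi(s))=\hat\eta$. Otherwise it is at most $CA/N\le C$. Averaging over $t$ gives $\langle\Phi(v)\rangle\le\hat\eta+C\delta^2+C/T$. Now apply (23).

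*Step 4: lower bound.* Now take
$$a:=\frac{\sigma^2-C_2\varepsilon}{2N},\qquad k:=\frac{b+4\varepsilon}a+6\varepsilon N,\qquad\hat\eta:=\eta(k),$$
with $C_2$ a large constant. Again $k=(1+O(\varepsilon))K$. If $\hat\eta<\delta^2$, part (a) follows from $\Phi\ge0$ and (23). Otherwise Step 2 applies.

By (26), the interval $I:=\{s\in[0,R]:\phi(s)\in Q_u\}$ has length at least $a(k-6\varepsilon N)=b+4\varepsilon$. Translate the path so that its range lies in $I$, at distance at least $\varepsilon$ from both ends. This does not change the releases.

Write $s=s_{t-1}$, $z=s+\xi_t$ and $E=\{|\xi_t|\le\varepsilon\}$, so that $v_t=z-s_t$. On $E$ we have $z\in I$. Then (18), convexity of $f$, (14) and (24) give
$$\Phi(v_t)\ge\phi(z)(z-s_t)-\Lambda(\phi(z))\ge f(z)-f(s_t)+\hat\eta-a\phi'(s)e^{A|\xi_t|}.$$
Off $E$, use $\Phi(v_t)\ge0\ge f(z)-f(s_t)-C$. Bound $f(z)-f(s)$ below by (25) on $E$ and by convexity off $E$. This gives
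$$\Phi(v_t)+f(s_t)-f(s)\ge\phi(s)\xi_t+\hat\eta\mathbf 1_E-C\mathbf 1_{E^c}+\phi'(s)\mathbf 1_E\Big[\tfrac12\xi_t^2e^{-A|\xi_t|}-ae^{A|\xi_t|}\Big].$$

The first term on the right has mean zero because the path is causal. By (21), for large $C_2$ the last term has nonnegative conditional mean when $t-1$ is typical. Otherwise its conditional mean is at least $-C$. Averaging gives $\langle\Phi(v)\rangle\ge\hat\eta-C\delta^2-C/T$, and (23) finishes the proof. ∎

### D. Clairvoyant control of the battery

**Lemma 3.** *Let $\Lambda$ be given by (8).*

*(a) Every path of capacity $b+2\varepsilon$, causal or not, satisfies*
$$\langle\Phi(v)\rangle\ge(1-C\sqrt\varepsilon)\eta^\circ(K)-C\delta^2-C/T.$$
*(b) Some path in $[0,(1-\rho)b]$ satisfies*
$$\langle\Phi(v)\rangle\le(1+C\sqrt\varepsilon)\eta^\circ(K)+C\delta^2+C/T,$$
*and $\langle\mathbf 1(|s_t-s_{t-1}|>2\varepsilon)\rangle\le C\delta^2/\varepsilon+o_T$.*

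*Proof.*

*Step 1: hinge costs.* Since $\Lambda'$ is nondecreasing and $\phi\Lambda'(\phi)\ge0$,
$$\Phi(v)=\max_{\phi\in Q}\int_0^\phi(v-\Lambda')=\int_Q\big(\operatorname{sgn}(\phi)\,v-|\Lambda'(\phi)|\big)_+\,d\phi.\tag{27}$$
For $\mu\ge0$, the hinge $(v-\mu)_+$ is the cost (18) of the function $\phi\mapsto\mu\phi$ on $[0,1]$. For this function, (9) with $k=K$ has solution
$$\eta_\mu:=\mu/(e^{K\mu}-1),$$
read as $1/K$ at $\mu=0$. The same holds for $(-v-\mu)_+$, using $[-1,0]$. Lemma 2 applies to all these hinges with the same constants. By (10), $\int_Q\eta_{|\Lambda'(\phi)|}\,d\phi=\eta^\circ(K)$.

*Step 2: foresight does not help for a hinge.* Let $s$ be any path in $[0,B']$, where $B'=b+2\varepsilon$. Define a causal path by $\tilde s_0=0$ and
$$z_t:=\tilde s_{t-1}+\xi_t-\mu,\qquad\tilde s_t:=\operatorname{clip}(z_t,0,B').$$
Its release satisfies $(\tilde v_t-\mu)_+=(z_t-B')_+$. Checking the three cases of the clip,
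$$(\tilde v_t-\mu)_++(\tilde s_t-s_t)_+=(z_t-s_t)_+\le(\tilde s_{t-1}-s_{t-1})_++(v_t-\mu)_+.$$
Summing gives $\sum_t(\tilde v_t-\mu)_+\le\sum_t(v_t-\mu)_+$. So the bound of Lemma 2(a) for this hinge also holds for $s$. The other sign is symmetric. Integrating by (27) proves (a).

*Step 3: one path is optimal for all hinges.* This is the classical taut-string property, and we include its proof. Let $s^*$ minimize $\sum_tv_t^2$ among paths in $[0,B]$ with $s_0=s_T=0$, where $B=(1-\rho)b$. The first-order conditions give $s_t^*=0$ if $v_{t+1}^*>v_t^*$, and $s_t^*=B$ if $v_{t+1}^*<v_t^*$.

Let $H$ be convex, with a nondecreasing subgradient $H'$. For any path $s$ in $[0,B]$ with the same endpoints, summation by parts gives
$$\sum_{t=1}^T\big[H(v_t)-H(v_t^*)\big]\ge\sum_{t=1}^{T-1}\big[H'(v_{t+1}^*)-H'(v_t^*)\big](s_t-s_t^*)\ge0.$$
For each hinge, compare $s^*$ with the path of Lemma 2(b), with its last level reset to zero. The reset costs at most $B$. Hence
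$$\langle(\pm v^*-\mu)_+\rangle\le(1+C\sqrt\varepsilon)\eta_\mu+C\delta^2+C/T.\tag{28}$$
Integrating by (27) proves the cost bound in (b).

Finally, $\eta_{\varepsilon/2}\le\delta^2$. So (28) with $\mu=\varepsilon/2$ and Markov's inequality give $\langle\mathbf 1(|v^*|>\varepsilon)\rangle\le C\delta^2/\varepsilon+o_T$. The bound on increments follows from $|s_t^*-s_{t-1}^*|\le|\xi_t|+|v_t^*|$. ∎

### E. Proof of Theorems 1 and 2

*Step 1: lower bounds.* Given any charging schedule, set
$$s_t:=\operatorname{clip}(x_t+g_t,\,-\varepsilon,\,b+\varepsilon).$$
This is a path of capacity $b+2\varepsilon$, and it is causal if the schedule is. Since $0\le x_t\le h_t$, no clipping occurs at a typical time. By (20), $v_t=y_t-\theta$ whenever $t-1$ and $t$ are both typical. Both quantities are always bounded by $C$, and $\Phi$ is 1-Lipschitz. So (19) gives
$$L\ge\langle\Phi(v)\rangle-C\delta^2-C/T.$$
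Lemmas 2(a) and 3(a) now give the lower bounds in (11) and (12).

*Step 2: upper bounds.* Apply the plan (16) to the path of Lemma 2(b) or Lemma 3(b), and use clearing prices for the TCLs. The first choice is PCR, and the second is a clairvoyant policy.

By Lemma 1 and the bounds on increments, the expected fraction of times at which (22) fails is at most $C\delta^2/\varepsilon+o_T$. When (22) holds at both $t-1$ and $t$, equation (20) gives $y_t-\theta=v_t$, because $\mathbb Ee_t$ is constant. Hence
$$L\le\langle\Phi(v)\rangle+C\delta^2/\varepsilon+o_T.$$
For $N\ge N_0$, the terms of order $\delta^2$ and $\delta^2/\varepsilon$ sum to at most $\delta$. This proves the upper bounds for $L^\circ$ and $L^{\rm PCR}$. Since $L^*\le L^{\rm PCR}$, both theorems follow. ∎

### F. Proof of Corollary 1 and Proposition 1

In regime (i), $0$ is interior to $Q$, and $\Lambda'(\phi)\sim\phi/\kappa$ and $\Lambda(\phi)\sim\phi^2/(2\kappa)$ as $\phi\to0$. By convexity, $\Lambda$ and $|\Lambda'|$ are bounded away from zero outside any neighborhood of $0$. As $K\to\infty$, (9) and (10) therefore give
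$$K\sim\int_{\mathbb R}\frac{d\phi}{\eta+\phi^2/(2\kappa)}=\pi\sqrt{\frac{2\kappa}\eta},\qquad\eta^\circ(K)\sim2\kappa\int_0^\infty\frac{\mu\,d\mu}{e^{K\mu}-1}=\frac{\pi^2\kappa}{3K^2},$$
where $\eta=\eta(K)$. In regime (ii), $0$ is an endpoint of $Q$ and both integrals are halved. In regime (iii), $\Lambda\equiv0$ and $\eta(K)=\eta^\circ(K)=1/K$. Substituting (7) and applying Theorem 1 gives the table, since $\delta$ is negligible against every power of $1/N$.

If $\theta\notin[p^+,p^-]$, then $G$ is affine near $\theta$, so $\Phi$ vanishes near $0$. Under lazy charging, $y_t$ is an average of independent bounded variables with mean $\theta$. Hoeffding's inequality and (19) give the exponential bound. This proves Corollary 1.

For Proposition 1, take $\phi$ to be a small multiple of $v$ in (18). This gives $\Phi(v)\ge cv^2$ on the bounded range of $y_t-\theta$. By independence,
$$\mathbb E(y_t-\theta)^2\ge N^{-2}\sum_i\operatorname{Var}(y_{i,t}).$$
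Over a block of $n$ intervals, $\sum_t(y_{i,t}-\theta)$ differs from $\sum_t\xi_{i,t}$ by at most $C$. Fix $n$ with $\sigma\sqrt n\ge2C$. Then, on each such block,
$$\frac{n\sigma^2}4\le\operatorname{Var}\Big(\sum_ty_{i,t}\Big)\le n\sum_t\operatorname{Var}(y_{i,t}).$$
Summing over blocks and using (19) gives $L\ge c/N-o_T$. ∎

### G. Proof of Propositions 2 and 3

*Step 1: response.* Prices and plans depend only on the exogenous states and the initial leads, so no consumption decision changes them. The bill (17) separates the TCL from the EV. The TCL term is uniquely maximized at $p_i(\psi_t)$.

Suppose a household deviates from its plan during a session and ends with shortfall $d\ge0$. Put $z_t:=c_{i,t}-\hat c_{i,t}$, so that $\sum_tz_t=-d$. The extra cost is
$$\sum_tP(z_t)+q(d)\ge\sum_t\big[P(z_t)-\pi^+z_t\big].$$
Every term on the right is nonnegative. A nonzero deviation has some $z_t<0$, and that term is positive.

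*Step 2: revenue.* Under these responses, the average payment is $\psi_t(p(\psi_t)-y_t)$. By (3), this is the utility's bill per household. This proves Proposition 2.

*Step 3: individual rationality.* Under the slope condition, the clearing price is unique and $1/m$-Lipschitz in $y$. For PCR, $|v_t|\le2|\xi_t|+u$. Step 2 of Appendix E then gives $\langle|y-\theta|\rangle\le C/\sqrt N+o_T$, and so
$$\langle|\psi-\lambda|\rangle\le\frac C{m\sqrt N}+o_T.$$
Household $i$'s surplus per interval is
$$\langle V_i(\psi)+\psi y_i\rangle=\langle V_i(\psi)+\psi\theta_i\rangle+\lambda\langle y_i-\theta_i\rangle+\langle(\psi-\lambda)(y_i-\theta_i)\rangle.$$
The first term is at least $G_i(\theta_i)=S_i^{\rm NEM}+\Gamma_i$. The second is $o_T$, and the third is at least $-C/(m\sqrt N)-o_T$. This proves (a).

In regime (i), symmetry gives each member $G(\theta)-L^{\rm PCR}+o_T$. By Theorem 2 and Appendix F, this is at least $G(\theta)-O(N^{-2})-o_T$. Proposition 1 with $N=1$ gives $S_i^{\rm NEM}\le G(\theta)-c$. This proves (b). ∎
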